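# Least Squares Against All Learning Rules: Optimal High Dimensional Classification of Concentrated Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Liao showed that the square loss is the best convex loss for classifying a high dimensional Gaussian mixture. We prove that its optimality extends beyond empirical risk minimization and beyond Gaussian data. The noise is the output of an arbitrary Lipschitz generator, such as a neural network, plus white noise, so its coordinates may be dependent. Below an explicit sample ratio $n/p$, and for all but a vanishing fraction of mean directions, least squares has the smallest asymptotic error among *all* linearly invariant learning rules, including those that know the generator. Two analogous theorems hold for ridge regularization. The key result is that the whole noise matrix, once randomly rotated, is within relative entropy $O(p^{3/2})$ of a Gaussian matrix, whereas the natural scale is $p^2$. We also show that an upper bound on $n/p$ is necessary.

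## 1 Introduction

A learner receives $n$ labelled vectors in $\mathbb R^p$ and must label a new one. When $n$ and $p$ are comparable, the choice of loss function matters. Mai and Liao (2019) settled this choice for a mixture of two Gaussians: among smooth convex losses, the square loss is best, both without regularization and with a tuned ridge penalty. They extended this conclusion to noise with independent factors.

Two questions remain. Could a procedure outside convex empirical risk minimization (ERM) do better? And what happens on data with richer structure?

The questions are linked. On Gaussian data the sample mean and covariance are sufficient, so least squares discards nothing. On data from a nonlinear generator it discards all higher-order structure, and a learner that exploited this structure could do strictly better. Universality theorems for ERM do not rule out such a learner. We rule it out, up to a sample size proportional to $p$, unless it has prior knowledge of the coordinates in which the data are presented.

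### 1.1 Related works

*Gaussian data.* For identity covariance, Taheri, Pedarsani and Thrampoulidis (2020) also proved that the square loss is the best unregularized convex loss. Lelarge and Miolane (2019) and Mignacco et al. (2020) give the Bayes error in that model. The optimality of linear discriminant rules under invariance, and their Bayesian derivation, are classical (Das Gupta, 1965; Geisser, 1964). We therefore claim no novelty for the Gaussian case of our theorems.

*Universality for a given algorithm.* Seddik et al. (2020) showed that Gram matrices of Lipschitz images of Gaussian vectors have the same spectral behaviour as those of Gaussian data. Montanari and Saeed (2022) and Dandi et al. (2023) prove universality for ERM. Mai and Liao (2025) and Yaakoubi et al. (2026) describe its failure, which occurs for instance when the mean points along a non-Gaussian factor. These works analyse specified estimators, whereas we need a lower bound over all of them.

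*Universality of the whole sample.* For independent log-concave entries, Bubeck and Ganguly (2018) prove an entropic central limit theorem for the Gram matrix when $p\gg n^3$, up to logarithms. For matrix denoising with independent factors in the proportional regime, Barbier et al. (2025) predicted a phase in which the prior acts as a Gaussian one. Theorem 1 establishes such a phase in our model, with no independence between coordinates.

*Tools.* We use the Stein kernel on Gaussian space (Nourdin and Peccati, 2009) and its relation to Fisher information (Ledoux, Nourdin and Peccati, 2015). Trading data for Gaussian side information is inspired by adaptive interpolation (Barbier and Macris, 2019) and the Hamilton–Jacobi method (Mourrat, 2021).

### 1.2 Our contribution

- Theorem 1 bounds the relative entropy and Fisher information of the rotated noise matrix by $O(p^{3/2})$. It needs no independence, symmetry or log-concavity of the coordinates.
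- Theorem 2 shows that unregularized least squares is optimal among all linearly invariant rules, for every covariance.
- Theorem 3 shows that ridge least squares is optimal among all rules under an inverse-Wishart covariance. Theorem 4 treats whitened data and all orthogonally invariant rules.
- Theorem 5 shows that all three conclusions can fail once $n/p$ is a large constant.

Section 2 defines the model, Sections 3–5 state the results, and the appendices contain the proofs.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $X^+$ for the pseudo-inverse. The standard Gaussian tail function is $Q$. Constants $c,C>0$ may depend on the fixed parameters but not on $p$, which is assumed large.

Each observation has a uniform label $y=\pm1$ and features
$$x=A(y\nu+z),\qquad \|\nu\|=\rho, \tag{1}$$
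where $A$ is invertible, $z$ is independent of $y$, and $\rho>0$ is fixed. The class means are $\pm A\nu$ and the covariance is $AA^{\sf T}$.

**Assumption 1 (Concentrated noise).** For fixed $t\in(0,1)$ and $L\ge1$,
$$z=\sqrt t\,s+\sqrt{1-t}\,g,\qquad s=\Phi(\xi).$$
Here $\xi\in\mathbb R^q$ and $g\in\mathbb R^p$ are independent standard Gaussian vectors, $\Phi$ is $L$-Lipschitz, $\mathbb Es=0$ and $\mathbb Ess^{\sf T}=I$. The dimension $q$ and the map $\Phi$ are otherwise arbitrary.

Any centred $L_0$-Lipschitz generator with added $\mathcal N(0,\sigma_0^2I)$ noise has the form $Az$, with $t=L_0^2/(L_0^2+\sigma_0^2)$ and $L^2=2+L_0^2/\sigma_0^2$. To see this, whiten the sum and move the Gaussian noise in excess of $(1-t)I$ into the generator.

**Assumption 2 (Sample ratio).** We have $n/p\to\alpha>0$, and
$$\alpha\,h(t)L^4\le\frac1{3000},\qquad h(t)=\frac12\Big(\log\frac1{1-t}-t\Big).$$

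We have not optimized the constant. Every pair $(t,L)$ admits an interval of sample ratios. Since $h(t)\sim t^2/4$, every $\alpha$ is admissible when $t$ is a sufficiently small constant.

A *learning rule* $\delta$ is a measurable map from the training set and a test vector to the probability of answering $+1$. Its error $\mathrm{Err}_\nu(\delta)$ is averaged over the training set, the test pair, and $A$ when $A$ is random.

The rule is *linearly invariant* if its answer is unchanged when one invertible matrix is applied to all feature vectors. It is *orthogonally invariant* if this holds for orthogonal matrices. The square loss gives the rule
$$\delta_\lambda:\quad \operatorname{sign}\Big[x^{\sf T}\Big(n\lambda I+\sum_ix_ix_i^{\sf T}\Big)^{-1}\sum_iy_ix_i\Big].$$
Its limit as $\lambda\to\infty$ is $\delta_\infty=\operatorname{sign}(x^{\sf T}\sum_iy_ix_i)$.

**Definition.** Draw $\nu$ uniformly on the sphere of radius $\rho$. A rule $\delta_*$ is *optimal in a class $\mathcal R$, with error $\varepsilon$*, if both $\mathrm{Err}_\nu(\delta_*)$ and $\inf_{\delta\in\mathcal R}\mathrm{Err}_\nu(\delta)$ converge to $\varepsilon$ in probability over $\nu$.

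The infimum is taken after $\nu$ is drawn. A competitor may thus know $\Phi$, $t$ and $\nu$, and may use unlimited computation. Excluding exceptional directions plays the role of the non-sparsity assumption of Mai and Liao (2019).

## 3 Statistical Characterization

Let $\phi$ be the standard Gaussian density in any dimension. For a random array with density $\phi\Lambda$, define its relative entropy and relative Fisher information by
$$\mathcal H=\mathbb E\log\Lambda,\qquad \mathcal I=\mathbb E\|\nabla\log\Lambda\|_F^2 .$$
The notations $\mathcal H(\cdot\mid\mathcal G)$ and $\mathcal I(\cdot\mid\mathcal G)$ refer to the conditional law and include an average over $\mathcal G$.

**Theorem 1 (Gaussian equivalence of the whole sample).** *Let Assumptions 1 and 2 hold, and let $Z=[z_1,\dots,z_n]$. Independently of $Z$, draw a uniform subspace $E$ of dimension $r\le p^{3/4}$, then a uniform rotation $V\in SO(p)$ fixing $E$ pointwise. Then*
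$$2\,\mathcal H(VZ\mid E)\le\mathcal I(VZ\mid E)\le Cp^{3/2}.$$

Without the rotation, both quantities are of order $p^2$, for example when $s$ has i.i.d. coordinates with a fixed non-Gaussian law.

For $r=0$, the theorem bounds the relative entropy of $Z^{\sf T}Z$ with respect to the Wishart law. By Talagrand's transport inequality, it also couples $VZ$ to a Gaussian matrix with mean squared error $O(p^{-1/2})$ per entry. The subspace $E$ is included so that $\nu$ can later be revealed to the learner.

## 4 Optimality Results

The limiting errors belong to one family:
$$\varepsilon(\gamma)=Q\left(\sqrt{1-\frac1{\alpha+\gamma}}\;\frac{\rho^2}{\sqrt{\rho^2+1/\alpha}}\right). \tag{2}$$

### 4.1 Unregularized Solutions

**Theorem 2 (Optimality among linearly invariant rules).** *Let Assumptions 1 and 2 hold with $\alpha>1$, and let $A$ be any invertible matrix. Then $\delta_0$ is optimal among all linearly invariant rules, with error $\varepsilon(0)$.*

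This class contains unregularized ERM with any loss, convex or not, whenever the minimizer is unique. It also contains all linear combinations of such solutions, and rules that are nonlinear in the test vector.

Because $\alpha>1$, Assumption 2 requires $t$ to be small here. However, $t$ does not tend to zero. Theorem 5 shows that a fixed $t>0$ can carry a constant gain in accuracy. Theorem 2 says that the accessible part of this gain is asymptotically zero.

### 4.2 Regularized Solutions

Invariance can be dropped when the coordinates are random.

**Theorem 3 (Optimality among all rules).** *Let Assumptions 1 and 2 hold, and fix $\lambda>0$ and $\gamma>1$. Let*
$$A=\sqrt{n\lambda}\;O\,(G_0G_0^{\sf T})^{-1/2},$$
*where $O$ is Haar on $O(p)$ and $G_0$ is an independent $p\times\lfloor\gamma p\rfloor$ standard Gaussian matrix. Then $\delta_\lambda$ is optimal among all learning rules, with error $\varepsilon(\gamma)$.*

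**Theorem 4 (Optimality on whitened data).** *Let Assumptions 1 and 2 hold with $A=I$. Then $\delta_\infty$ is optimal among all orthogonally invariant rules, with error $\varepsilon(\infty)$.*

Both theorems allow any $t<1$. The competitors in Theorem 4 include ridge ERM with any loss, dot-product and radial kernel machines, and fully connected networks trained by gradient descent from an isotropic Gaussian initialization.

## 5 Breakdown at Large Sample Ratios

**Theorem 5 (A bound on $n/p$ is necessary).** *Fix $t\in(0,1)$ and let $s$ be uniform on $[-\sqrt3,\sqrt3]^p$, so that Assumption 1 holds with $L=\sqrt{6/\pi}$. Let $J>1$ be the location Fisher information of one coordinate of $z$. There are linearly invariant rules $\delta$ such that*
$$\lim_{\alpha\to\infty}\ \limsup_{p\to\infty}\ \mathbb E_\nu\,\mathrm{Err}_\nu(\delta)=Q(\rho\sqrt J)<Q(\rho).$$

Such rules belong to all three classes above, and $\varepsilon(\gamma)>Q(\rho)$ always holds. Hence Theorems 2–4 are false without an upper bound on $\alpha$.

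## 6 Conclusion

For concentrated noise with a Gaussian component, there is a proportional regime in which higher-order structure is useless to a learner without privileged coordinates. In this regime least squares attains the fundamental limit.

We have not located the exact sample ratio at which the regime ends. Two other questions remain open here. One is whether Theorem 2 holds for every $t$ when $\alpha$ is close to one. The other is the analogue of Theorem 4 for a fixed general covariance.

## Appendix A: Proof of Theorem 1

**Main idea and key steps.** The non-Gaussianity of one more sample is controlled by a conditional mean of its Stein matrix. We introduce *probes*, which observe such a matrix directly in Gaussian noise. One probe adds at least as much relative entropy as about $\sqrt p$ samples. A random walk then trades all the samples for $O(\sqrt p)$ probes, and a second moment calculation handles the probes alone.

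**Detailed arguments.**

**Lemma 1.** *There is a $p\times p$ matrix $D=D(\xi)$ with $\|D\|\le2L^2$ such that, for all $f\in C_c^\infty$ and deterministic $B$,*
$$\mathbb E[sf(s)]=\mathbb E[(I+D)\nabla f(s)],\qquad \mathbb E\langle B,D\rangle^2\le C\|B\|_F^2. \tag{3}$$

*Proof.* Let $P_u$ be the Ornstein–Uhlenbeck semigroup and $\nabla^*$ the Gaussian divergence. Put
$$\varphi=\int_0^\infty P_u\Phi\,du,\qquad D=\nabla\varphi\,\nabla\Phi^{\sf T}-I.$$
Then $\nabla^*\nabla\varphi=\Phi$ and $\|\nabla\varphi\|\le L$. This gives the norm bound, and integration by parts gives the first identity.

For the second claim, let $v=\nabla\varphi^{\sf T}Bs$. The product rule gives
$$\langle B,D\rangle=(s^{\sf T}Bs-\operatorname{tr}B)-\nabla^*v .$$
By the Gaussian Poincaré inequality, the first term has second moment at most $4L^2\|B\|_F^2$. Also
$$\mathbb E(\nabla^*v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2.$$
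For a fixed vector $a$, Mehler's formula reads
$$\nabla^2(a^{\sf T}\varphi)=\int_0^\infty\frac{e^{-2u}}{\sqrt{1-e^{-2u}}}\,
\mathbb E_{\xi'}\Big[\nabla(a^{\sf T}\Phi)\big(e^{-u}\xi+\sqrt{1-e^{-2u}}\,\xi'\big)\,\xi'^{\sf T}\Big]du .$$
Bessel's inequality bounds its Frobenius norm by $L\|a\|$ at every point. Thus $\|v\|\le L\|Bs\|$ and $\|\nabla v\|_F\le L^2\|B\|_F+L\|Bs\|$. Finally, $\mathbb E\|Bs\|^2=\|B\|_F^2$. ∎

The next lemma appears in Ledoux, Nourdin and Peccati (2015). We include its short proof.

**Lemma 2.** *Suppose $v$ and $T$ are square integrable and $\mathbb E[vf(v)]=\mathbb E[(I+T)\nabla f(v)]$ for $f\in C_c^\infty$. Let $\bar T=\mathbb E[T\mid v]$ and $w=\sqrt t\,v+\sqrt{1-t}\,g$, with $g$ an independent standard Gaussian vector. Then*
$$\mathcal I(w)\le\frac{t^2}{1-t}\,\mathbb E\|\bar T\|_F^2,\qquad \mathcal H(w)\le h(t)\,\mathbb E\|\bar T\|_F^2 .$$

*Proof.* Integration by parts in $v$ and $g$ gives
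$$\mathbb E[wf(w)-\nabla f(w)]=t\,\mathbb E[\bar T\nabla f(w)]=\frac t{\sqrt{1-t}}\,\mathbb E[\bar Tg\,f(w)].$$
Hence $\nabla\log\Lambda(w)=t(1-t)^{-1/2}\,\mathbb E[\bar Tg\mid w]$, and Jensen's inequality gives the first bound. The second follows by integrating de Bruijn's identity $\frac d{dt}\mathcal H=\mathcal I/(2t)$. ∎

*Step 1: probes.* Set
$$m=\lceil\sqrt p\rceil,\qquad b=\lceil n/m\rceil,\qquad \sigma=2h(t)b.$$
Let $w_i=Vz_i$ for $i\ge1$. Take further independent copies $(\xi_j',s_j',D_j)$ of $(\xi,s,D)$, and define
$$Y_j=\sqrt\sigma\,VD_jV^{\sf T}+N_j,$$
with independent standard Gaussian matrices $N_j$.

Let $\mathcal G_k$ be generated by $E$ and $(\xi_j',Vs_j')_{j\le k}$. Let $\mathcal F_{i,k}$ be generated by $\mathcal G_k$, $w_1,\dots,w_i$ and $Y_1,\dots,Y_k$. With a fresh copy $(s,D)$, put
$$F(i,k)=\mathcal H(w_1,\dots,w_i,Y_1,\dots,Y_k\mid\mathcal G_k),$$
$$S(i,k)=\mathbb E\big\|\mathbb E[VDV^{\sf T}\mid\mathcal F_{i,k},Vs]\big\|_F^2 .$$

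By Jensen's inequality, $S$ is nondecreasing in both arguments. By convexity, further conditioning can only increase $\mathcal H$. Conditioning on $V$ therefore gives the crude bound
$$F(i,k)\le Cp\,(i+kb). \tag{4}$$

Apply the chain rule, and then Lemma 2 conditionally on $\mathcal F_{i,k}$, with $v=Vs$ and $T=VDV^{\sf T}$. This gives
$$F(i+1,k)-F(i,k)\le h(t)\,S(i,k). \tag{5}$$

To add a probe, first enlarge $\mathcal G_k$ to $\mathcal G_{k+1}$, then append $Y_{k+1}$. Any law with mean $a$ has $\mathcal H\ge\|a\|_F^2/2$. The chain rule and Jensen's inequality thus give
$$F(i,k+1)-F(i,k)\ge\frac\sigma2\,S(i,k). \tag{6}$$

*Step 2: trading samples for probes.* For $i\ge b$, monotonicity of $S$ together with (5) and (6) yields
$$F(i,k)-F(i-b,k)\le b\,h(t)S(i,k)\le F(i,k+1)-F(i,k).$$
So $F$ is a submartingale along the walk with equally likely steps $(-b,0)$ and $(0,1)$.

Start this walk at $(mb,m)$ and stop it when the first coordinate vanishes. It ends at $(0,m+\tau)$, where $\tau$ is negative binomial, with $\mathbb E\tau^2\le Cm^2$ and $\mathbb P(\tau>2m)\le e^{-m/6}$. The bound (4) justifies optional stopping and controls the event $\tau>2m$. Hence
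$$F(mb,m)\le\max_{k\le3m}F(0,k)+o(1). \tag{7}$$

*Step 3: probes alone.* Let $k\le3m$, so that $\sigma,k=O(\sqrt p)$. Bounding relative entropy by $\log(1+\chi^2)$ gives
$$F(0,k)\le\mathbb E\log\mathbb E_Ue^{f(U)},\qquad f(U)=\sigma\sum_{j\le k}\langle D_j,UD_jU^{\sf T}\rangle .$$
Here $U=V^{\sf T}V'$ for two conditionally independent copies of $V$ given $\mathcal G_k$. It is uniform among rotations fixing $E$ and $s_1',\dots,s_k'$ pointwise.

Let $U_0$ be uniform among rotations fixing only $E$ pointwise. Choose an orthonormal basis of the projection of $\operatorname{span}(s_j')$ onto $E^\perp$. At most $k$ planar rotations of $E^\perp$, determined by the image of this basis under $U_0$, return it to its original position. Composing them with $U_0$ gives a matrix distributed as $U$, by right invariance.

In this coupling, $U-U_0$ has rank at most $2k$. Therefore
$$|f(U)-f(U_0)|\le C\sigma k^2\le Cp^{3/2}.$$

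By Jensen's inequality, we may now move the average over $E$ inside the logarithm. Then
$$U_0=O\operatorname{diag}(I_r,U')\,O^{\sf T},$$
with $O,U'$ independent and Haar on $SO(p)$ and $SO(p-r)$. The $D_j$ are held fixed until the end of this step.

We use two standard facts.

- Haar measure on $SO(d)$ satisfies $\operatorname{Ent}(G^2)\le2\kappa\,\mathbb E\|\nabla G\|_F^2$ with $\kappa=4/(d-2)$ (Meckes, 2019, Chapter 5).
- This inequality implies $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{\kappa\|\nabla G\|_F^2}$ (Bobkov and Götze, 1999).

Since $U_0$ is a $\sqrt5$-Lipschitz function of $(O,U')$, both inequalities hold for it with $\kappa=20/(p-r-2)$. Its covariance is at most $\kappa I$, and its mean is $(r/p)I$.

Write $f(U)=\langle U,\mathcal DU\rangle$, where $\mathcal D$ is the symmetric part of the operator $U\mapsto\sigma\sum_jD_j^{\sf T}UD_j$. Assumption 2 gives
$$\kappa\|\mathcal D\|\le4L^4\kappa\sigma k\le(480+o(1))\,\alpha h(t)L^4\le\tfrac16 .$$
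Set $G=\kappa\|\nabla f\|_F^2=4\kappa\|\mathcal DU_0\|_F^2$. Then $\kappa\|\nabla G\|_F^2\le16\kappa^2\|\mathcal D\|^2G\le G/2$, so
$$\mathbb Ee^G\le e^{\mathbb EG}(\mathbb Ee^G)^{1/2}.$$
Applying the Bobkov–Götze inequality also to $f$, we obtain
$$\log\mathbb Ee^{f(U_0)}\le\mathbb Ef(U_0)+2\,\mathbb EG. \tag{8}$$

To bound the first term, let $\Pi$ be the projection onto $E$. For fixed $D$,
$$\mathbb E\big[\langle D,U_0DU_0^{\sf T}\rangle\mid E\big]=\|\Pi D\Pi\|_F^2+\frac{(\operatorname{tr}(I-\Pi)D)^2}{p-r}.$$
For a uniform orthonormal pair $o_1,o_2$,
$$\mathbb E(o_1^{\sf T}Do_1)^2\le(\operatorname{tr}D/p)^2+C/p,\qquad \mathbb E(o_1^{\sf T}Do_2)^2\le C/p.$$
Since also $|\operatorname{tr}\Pi D|\le Cr$, it follows that
$$\mathbb Ef(U_0)\le\frac{C\sigma}p\sum_j\big((\operatorname{tr}D_j)^2+r^2\big).$$

For the second term in (8), the mean and covariance of $U_0$ give
$$\mathbb EG\le4\kappa\Big(\|\mathcal D\|^2\frac{r^2}p+\kappa\|\mathcal D\|_F^2\Big)\le Cr^2+\frac{C\sigma^2}{p^2}\sum_{j,l}\langle D_j,D_l\rangle^2 .$$

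Now average over the $D_j$. By (3), $\mathbb E(\operatorname{tr}D_j)^2\le Cp$, and $\mathbb E\langle D_j,D_l\rangle^2\le Cp$ for $j\ne l$. The terms with $j=l$ are at most $Cp^2$. Therefore
$$F(0,k)\le C\big(p^{3/2}+r^2+\sigma^2k\big)\le Cp^{3/2}.$$

*Step 4: conclusion.* By (6), (7) and monotonicity,
$$\frac{\sigma m}2\,S(n,0)\le F(mb,m)\le Cp^{3/2}.$$
Thus $S(n,0)\le C\sqrt p$.

The gradient of $\log\Lambda$ in one column is the relative score of that column given the others. Lemma 2 and exchangeability therefore give
$$\mathcal I(VZ\mid E)\le\frac{nt^2}{1-t}\,S(n-1,0)\le Cp^{3/2}.$$
The inequality $2\mathcal H\le\mathcal I$ is the Gaussian logarithmic Sobolev inequality. ∎

## Appendix B: Proof of Theorems 2–4

**Main idea and key steps.** We move the test label continuously from $-1$ to $+1$, while rotating the data in a way that invariant rules cannot see. For Gaussian noise, the likelihood ratio between the endpoints gives the least squares decision with high probability. Theorem 1 shows that the non-Gaussian factor of the density barely changes along the path.

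**Detailed arguments.**

*Step 1: a common form.* Append the test point to the sample. In Theorem 3, also append the $d=\lfloor\gamma p\rfloor$ columns of $G_0$, with label zero. Otherwise set $d=0$.

Let $N=n+1+d$, and let $e\in\mathbb R^N$ be the basis vector of the test column. Let $y_0\in\mathbb R^N$ contain the training labels, padded with zeros. Write $y=y(u)=y_0+ue$, so that $u=\pm1$ is the test label. From now on $Z$ has $n+1$ columns.

In Theorem 3, any rule averaged over $O$ is a linearly invariant function of $[Z,G_0]+\nu y^{\sf T}$. Indeed, $(BG_0G_0^{\sf T}B^{\sf T})^{-1/2}B(G_0G_0^{\sf T})^{1/2}$ is orthogonal for every invertible $B$. Moreover, $AG_0G_0^{\sf T}A^{\sf T}=n\lambda I$, so $\delta_\lambda$ is unregularized least squares on this enlarged sample.

Every competitor is therefore a function of $y_0$ and of
$$\Gamma(X)=\begin{cases}X^+X&\text{in Theorems 2 and 3 (the linear case),}\\ X^{\sf T}X/p&\text{in Theorem 4 (the orthogonal case),}\end{cases}$$
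where $X$ is the $p\times N$ data matrix. In both cases the square loss rule is $\delta_*=\operatorname{sign}(e^{\sf T}\Gamma y_0)$. In the linear case this follows from the Sherman–Morrison formula.

Take $r=\lfloor p^{3/4}\rfloor$ and draw $E,V$ as in Theorem 1. Then draw $\nu$ uniformly on the sphere of radius $\rho$ in $E$, so that its marginal law is the required one. Multiplying the data by $V$ changes no decision and fixes $\nu$. We may thus assume
$$X=W+\nu y^{\sf T},\qquad W=V[Z,G_0].$$

Given $E$, the matrix $W$ is independent of $(\nu,y_0)$ and has a smooth positive density $\phi\Lambda$. Its first $n+1$ columns are exchangeable, and the others are independent standard Gaussian vectors. By Theorem 1,
$$M=\nabla\log\Lambda(W)\quad\text{satisfies}\quad\mathbb E\|M\|_F^2\le Cp^{3/2}. \tag{9}$$

*Step 2: the flow.* Fix $E,\nu,y_0$. Put $\omega(u)=(y^{\sf T}\Gamma y)^{1/2}$, which is positive on $[-1,1]$ for almost every $X$. Define $X_u$ by $X_0=X$ and
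$$\dot X_u=X_u\,(ye^{\sf T}-ey^{\sf T})\,\Gamma/\omega^2. \tag{10}$$

This flow preserves $\Gamma$, the singular values and the standard Gaussian measure.

- In the linear case, it multiplies $X$ on the right by a rotation of its row space that depends only on that space. A Gaussian matrix conditioned on its row space is invariant under such rotations.
- In the orthogonal case, (10) reads $\dot X_u=\Omega X_u$ with $\Omega$ antisymmetric. The flow commutes with left multiplication by $O(p)$, and a left-invariant law is determined by the law of $X^{\sf T}X$.

As it also preserves $\|X\|_F$, it preserves Lebesgue measure.

Differentiating shows that $X_uy(u)/\omega(u)$ is constant in $u$. Let $\theta$ be its inner product with $\nu$. Pulled back by the flow, the density of the model with test label $u$ is $q_u=q_u^0\Lambda_u$, where
$$q_u^0(X)=\phi(X)\exp\Big(\theta\omega(u)-\tfrac12\rho^2(n+u^2)\Big),\qquad \Lambda_u(X)=\Lambda\big(X_u-\nu y(u)^{\sf T}\big).$$
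Since $\omega(1)^2-\omega(-1)^2=4e^{\sf T}\Gamma y_0$, the rule $\delta_*$ selects the larger of $q^0_{\pm1}$ whenever $\theta>0$.

*Step 3: comparison with any rule.* For large fixed $K$, define the flow-invariant set
$$\mathcal B=\big\{\|X\|\le K\sqrt p,\ \ \omega(0)\ge\sqrt p/K,\ \ |e^{\sf T}\Gamma y_0|\le K,\ \ \theta>0\big\}.$$

We claim that $\lim_{K\to\infty}\limsup_p\mathbb P(\mathcal B^c)=0$ in the true model.

- The columns of $[Z,G_0]$ are independent and uniformly sub-Gaussian, so $\|X\|\le C\sqrt p$ with high probability.
- We have $\theta\omega(u)=\nu^{\sf T}Xy=\rho^2n+O_P(\sqrt n)$ and $|\theta|\le\rho\max(\|X\|,\sqrt p)$. These give the conditions on $\theta$ and $\omega$.
- Exchangeability and $\|\Gamma y\|^2=O_P(n)$ give $e^{\sf T}\Gamma y_0=O_P(1)$.

On $\mathcal B$ we have $|\theta\dot\omega|\le C_K$. So the densities $q_u^0$, for $|u|\le1$, are within a constant factor of each other there.

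Every competitor has error at least $\frac12\int\min(q_1,q_{-1})$. The error of $\delta_*$ exceeds this quantity by
$$\frac12\sum_{v=\pm1}\int_{\{\delta_*=-v\}}(q_v-q_{-v})_+ .$$
On $\mathcal B\cap\{\delta_*=-v\}$ we have $q_v^0\le q_{-v}^0$. With $\zeta_u=\partial_u\log\Lambda_u$, this implies
$$(q_v-q_{-v})_+\le q_v^0\,|\Lambda_1-\Lambda_{-1}|\le C_K\int_{-1}^1q_u|\zeta_u|\,du .$$
Averaging over $E,\nu,y_0$ gives
$$\mathbb E_\nu\Big[\mathrm{Err}_\nu(\delta_*)-\inf_\delta\mathrm{Err}_\nu(\delta)\Big]\le\mathbb P(\mathcal B^c)+C_K\sup_{|u|\le1}\mathbb E_u\big[|\zeta|1_{\mathcal B}\big]. \tag{11}$$
Under $\mathbb E_u$ we have $X=W+\nu y(u)^{\sf T}$ and, by (10),
$$\zeta=\frac p{\omega^2}\left[\Big(\frac{Xy}p\Big)^{\sf T}M\,\Gamma e-\Big(\frac{Xe}{\sqrt p}\Big)^{\sf T}M\,\frac{\Gamma y}{\sqrt p}\right]-\nu^{\sf T}Me. \tag{12}$$

*Step 4: the correction is small.* Let $\mathcal A$ be the event $\|W\|\le C\sqrt p$. In the linear case, require also that $W$ with any one column deleted has smallest singular value at least $c\sqrt p$.

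Then $\mathbb P(\mathcal A^c)\le e^{-cp}$. For the lower bound, the independent Gaussian component of $W$ gives small-ball probability at most $(C\eta)^{N-1}$ at radius $\eta\sqrt p$ in each fixed direction. A net of size $(C/\eta)^p$ suffices, and $\lim N/p>1$, so a small constant $\eta$ works.

Call a vector *spread* if it equals $By/\sqrt p$ or $B\nu$, where $B$ depends only on $W$ and $\|B\|\le C$ on $\mathcal A$. The random signs in $y_0$ and the uniform law of $\nu$ in $E$ imply, on $\mathcal A$,
$$\mathbb E_u[aa^{\sf T}\mid W,E]\preceq(C/r)\,I\qquad\text{for every spread }a. \tag{13}$$

We claim that, outside an event of probability $e^{-cp}$,
$$\Gamma(X)=\Gamma(W)+\sum_{j,l\le2}c_{jl}\,a_ja_l^{\sf T},\qquad |c_{jl}|\le C, \tag{14}$$
with $a_1,a_2$ spread.

In the orthogonal case, expand $X^{\sf T}X$ and take $a_1=y/\sqrt p$ and $a_2=W^{\sf T}\nu/\sqrt p$.

In the linear case, put $P=W^+W$ and take the orthogonal vectors
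$$a_1=(I-P)y/\sqrt p,\qquad a_2=\sqrt p\,W^+\nu .$$
A vector of $\ker W$ orthogonal to $a_1$ lies in $\ker X$. A vector in the row space of $W$ orthogonal to $a_2$ lies in the row space of $X$. Thus the symmetric contraction $\Gamma(X)-P$ is supported on $\operatorname{span}(a_1,a_2)$.

It remains to bound the two norms from below. On $\mathcal A$ we have $\|a_2\|\ge c$, and the Sherman–Morrison formula gives $(I-P)_{ii}\ge c$ for all $i$. Concentration of convex Lipschitz functions of independent signs then gives $\|a_1\|\ge c$, except with probability $e^{-cp}$. This proves (14).

In both cases $\mathbb E_u[(e^{\sf T}a_j)^21_{\mathcal A}]\le C/p$. For $a_1$, use $\mathbb E_uyy^{\sf T}\preceq I$. For $a_2$, use exchangeability. Consequently:

- The vectors $Xy/p$, $\Gamma y/\sqrt p$ and $\nu$ are combinations of at most three spread vectors, with bounded coefficients.
- The vectors $\Gamma e$ and $Xe/\sqrt p$ equal $\Gamma(W)e$ and $We/\sqrt p$, up to remainders of $L^2$ norm $O(p^{-1/2})$ on the event where (14) holds.

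By exchangeability and (9), each of $Me$, $M\Gamma(W)e$ and $M^{\sf T}We/\sqrt p$ has mean squared norm at most $C\sqrt p$ on $\mathcal A$. By (13), its inner product with a spread vector has second moment at most $C\sqrt p/r$.

For the remainder terms, (9) and (13) bound the mean squared norm of $Ma$ or $M^{\sf T}a$ by $Cp^{3/2}/r$. By Cauchy–Schwarz, these terms have expected absolute value at most $C(\sqrt p/r)^{1/2}$.

On $\mathcal B$ we always have $|\zeta|\le C_K\|M\|_F$, so the exponentially unlikely exceptions are negligible. Hence, uniformly in $u$,
$$\mathbb E_u\big[|\zeta|1_{\mathcal B}\big]\le C_K(\sqrt p/r)^{1/2}\le C_K\,p^{-1/8}.$$
Letting $p\to\infty$ and then $K\to\infty$ shows that the left side of (11) tends to zero.

*Step 5: the value of the error.* Return to the true model, where $u$ is a random sign. By Theorem 1 and Talagrand's inequality $W_2^2\le2\mathcal H$, we can couple $W$, given $E$, to a standard Gaussian matrix $W^0$ such that
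$$\Delta=W-W^0\quad\text{satisfies}\quad\mathbb E\|\Delta\|_F^2\le Cp^{3/2}.$$
We take this coupling independent of $(\nu,y)$ given $E$. A random permutation makes it exchangeable in the first $n+1$ columns.

Let $X^0=W^0+\nu y^{\sf T}$ and $\Gamma^0=\Gamma(X^0)$. Then
$$\Gamma-\Gamma^0=\begin{cases}X^+\Delta(I-\Gamma^0)+(I-\Gamma)\Delta^{\sf T}(X^{0+})^{\sf T}&\text{in the linear case,}\\ (X^{\sf T}\Delta+\Delta^{\sf T}X^0)/p&\text{in the orthogonal case.}\end{cases}$$

In the linear case, the net argument above bounds both pseudo-inverses by $O_P(p^{-1/2})$. Also, $\beta=(X^{0+})^{\sf T}y$ satisfies
$$\beta=(W^{0+})^{\sf T}\big(\Gamma^0y-(\nu^{\sf T}\beta)y\big).$$
It is therefore a combination, with $O_P(1)$ coefficients, of vectors that are spread for $W^0$.

Applying (13), now conditionally on $(W,W^0,E)$, gives in both cases
$$\|(\Gamma-\Gamma^0)y\|^2=O_P(p^{3/2}/r)=o_P(n),\qquad \|\Gamma-\Gamma^0\|_F^2=O_P(\sqrt p).$$
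By exchangeability, $e^{\sf T}(\Gamma-\Gamma^0)y_0\to0$ in probability.

In the Gaussian model, $e^{\sf T}\Gamma^0y_0=\eta\,\hat b^{\sf T}x^0$, where $x^0$ is the test vector, $\eta>0$ and $1/\eta=O_P(1)$. The unit vector $\hat b$ depends only on the other columns. It is proportional to the signed sample mean $\hat\nu\sim\mathcal N(\nu,I/n)$ in the orthogonal case. In the linear case it is proportional to $\Sigma^{-1}\hat\nu$, where $\Sigma$ is an independent Wishart matrix with $N-2$ degrees of freedom.

Given $\hat b$ and $\nu$, we have $u\,\hat b^{\sf T}x^0\sim\mathcal N(\hat b^{\sf T}\nu,1)$. So the Gaussian score does not accumulate at zero, and the two decisions agree with probability tending to one.

Finally,
$$\frac{\nu^{\sf T}\hat\nu}{\|\hat\nu\|}\to\frac{\rho^2}{\sqrt{\rho^2+1/\alpha}}.$$
In the linear case, the Marchenko–Pastur law shows that the squared cosine between $\Sigma^{-1}\hat\nu$ and $\hat\nu$ is
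$$\frac{(\operatorname{tr}\Sigma^{-1})^2}{p\operatorname{tr}\Sigma^{-2}}+o_P(1)=1-\frac pN+o_P(1).$$
The component of $\hat b$ orthogonal to $\hat\nu$ has a uniform direction, so it contributes $o_P(1)$ to $\hat b^{\sf T}\nu$. The Gaussian error, which does not depend on the direction of $\nu$, therefore tends to (2). Together with Step 4, this proves Theorems 2–4. ∎

## Appendix C: Proof of Theorem 5

The rule first performs independent component analysis, which is statistically possible at linear sample sizes (see Auddy and Yuan, 2023). We prove the version we need. Below, $o_\alpha(1)$ denotes a quantity that tends to zero when first $p\to\infty$ and then $\alpha\to\infty$.

*Estimating the coordinates.* From the first half of the sample, form
$$(y_{2k-1}x_{2k-1}-y_{2k}x_{2k})/\sqrt2=Az_k'.$$
The coordinates of $z_k'$ are i.i.d. and sub-Gaussian. They have a continuous distribution function $F_0$ and a nonzero fourth cumulant. Let $\hat\Sigma$ and $\hat\Sigma_0$ be the sample second moment matrices of the $Az_k'$ and the $z_k'$.

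For $B$ with $B\hat\Sigma B^{\sf T}=I$, consider the largest Kolmogorov distance between $F_0$ and the empirical law of a coordinate of $BAz_k'$. This criterion is continuous in $B$. Draw $B$ from the Haar measure on this set of matrices, conditioned on being within $1/n$ of the minimum. The law of $U=BA$ depends on neither $A$ nor $\nu$.

With probability tending to one, $\|\hat\Sigma_0-I\|\le C\alpha^{-1/2}$. By the Vapnik–Chervonenkis bound, all empirical half-space probabilities are also accurate to $C\alpha^{-1/2}$. Here $C$ does not depend on $\alpha$.

The candidate $U=\hat\Sigma_0^{-1/2}$ then has criterion $o_\alpha(1)$. Hence, for every row $v$ of the selected $U$, the law of $v^{\sf T}z'$ is within $o_\alpha(1)$ of $F_0$. Uniform sub-Gaussianity makes their fourth cumulants close, so
$$\sum_lv_l^4=1+o_\alpha(1).$$
Since $\|UU^{\sf T}-I\|=o_\alpha(1)$, the rows are close to distinct signed basis vectors. After a signed permutation,
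$$\|U-I\|_F^2=o_\alpha(1)\,p,\qquad \|U\|\le2. \tag{15}$$

*The classifier.* Let $f$ be the density of one coordinate of $z$, and let $\psi=-f'/f$, applied coordinatewise. The function $\psi$ is odd. Its first two derivatives are bounded because $s_1$ is bounded. Moreover, $J=\mathbb E\psi^2=\mathbb E\psi'$ exceeds one by the equality case of the Cramér–Rao bound.

Let $\hat\mu$ be the average of $y_ix_i$ over the second half of the sample. Answer the sign of
$$T=(B\hat\mu)^{\sf T}\psi(Bx).$$
This rule is linearly invariant, and signed permutations of the rows of $B$ do not affect it.

On the event (15), replacing $B\hat\mu$ by $U\nu$ changes $T$ by $O(\alpha^{-1/2})$ in $L^2$. A Taylor expansion of what remains gives
$$\nu^{\sf T}U^{\sf T}\psi(Uz)+y\,\nu^{\sf T}U^{\sf T}\operatorname{diag}(\psi'(Uz))\,U\nu+O(\|U\nu\|_3^3).$$

Recall that $\nu$ is uniform on the sphere and independent of $(U,z)$. The last term therefore tends to zero. By (15), the first term differs from $\nu^{\sf T}\psi(z)$ by $o_\alpha(1)$ in $L^2$. The quadratic form concentrates at $\rho^2/p$ times its trace, which is $\rho^2J+o_\alpha(1)$.

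Since $\nu^{\sf T}\psi(z)$ converges in law to $\mathcal N(0,\rho^2J)$, the averaged error is $Q(\rho\sqrt J)+o_\alpha(1)$. ∎
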